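# A Short Proof of the Reduction of Bilevel to Single-Level Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Ruuska, Miettinen, and Wiecek gave three conditions on a binary relation intended to ensure that its efficient set is the solution set of an optimistic bilevel multiobjective problem. Their proof tacitly assumes the domination property at the lower level, and we show that the statement as printed is false. We prove it by three set equalities under a covering condition weaker than the domination property. This condition is the weakest possible for problems that have a solution and admit a relation satisfying the three conditions. We also determine the efficient set under the three conditions alone, and we treat the two special cases of the original paper together.

**Keywords** Bilevel optimization · Multiobjective optimization · Binary relations · Domination property

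## 1 Introduction

In bilevel optimization, a leader optimizes over those decisions in which a follower responds optimally. These decisions form the induced set. When either party has several objectives, optimality is understood in the sense of Pareto. For background, see the monograph [1] and the survey [2].

Several authors have expressed bilevel problems in terms of single-level efficient sets. Fülöp [3] did so for the induced set of a linear problem, and Eichfelder [4] for that of a nonlinear multiobjective problem. For scalar objectives, Fliege and Vicente [5] constructed a relation whose efficient set is the solution set itself; see also Ivanenko and Plyasunov [6].

Ruuska, Miettinen, and Wiecek [7] extended the relation of Fliege and Vicente to vector-valued objectives and asked which relations can replace it. Their main result [7, Theorem 4.1 and Corollary 4.1] asserts that three conditions suffice: inclusivity, compatibility, and transitivity. Their proof, which is the only earlier one known to us, first identifies the solution set with one efficient set and then compares that set with another. Altogether, it establishes four inclusions by contradiction, three of them with case distinctions.

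One step of that proof takes a response that is inefficient for the follower and selects an efficient response dominating it. The availability of such a response is the *domination property*, studied by Benson [8] and Henig [9]. It is not among the hypotheses of [7], and we show that the printed statement is false. A correct theorem must therefore add a hypothesis or amend the conclusion.

In this paper, we give both corrections. Under a covering condition implied by the domination property, we obtain the full conclusion of [7] from three set equalities. Under the printed hypotheses alone, we give an exact formula for the efficient set. The use of transitivity to move a dominating decision into the induced set comes from [7]. The simplification is to compute the set of *dominated* decisions. Inclusivity and compatibility then merge into one equality, and no contradiction, case distinction, or auxiliary theorem is needed.

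Section 2 fixes the notation, and Section 3 contains the proof. Section 4 gives the counterexample and shows in what sense the covering condition is necessary. Section 5 treats the special cases of [7], and Section 6 concludes.

## 2 Problem Formulation

For $\mathbf v,\mathbf w\in\mathbb R^p$, we write $\mathbf v\leqq\mathbf w$ if $v_i\le w_i$ for all $i$, and $\mathbf v\le\mathbf w$ if in addition $\mathbf v\ne\mathbf w$. For scalar objectives, this Pareto relation is the usual strict inequality.

Let $X_u\subset\mathbb R^{n_u}$ and $X_l(\mathbf x_u)\subset\mathbb R^{n_l}$, $\mathbf x_u\in X_u$, be nonempty sets. Let $f_u$ and $f_l$ be vector-valued functions on

$$X=\{\mathbf x=(\mathbf x_u,\mathbf x_l):\ \mathbf x_u\in X_u,\ \mathbf x_l\in X_l(\mathbf x_u)\}.$$

For a binary relation $Q$ on $X$, we read $\mathbf y\,Q\,\mathbf x$ as "$\mathbf y$ dominates $\mathbf x$". The *set dominated by* $A\subset X$ and the *efficient set* are

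$$Q(A):=\{\mathbf x\in X:\ \mathbf y\,Q\,\mathbf x\text{ for some }\mathbf y\in A\},\qquad E(Q):=X\setminus Q(X).$$

Dominance at the lower and the upper level is given by

$$\mathbf y\,L\,\mathbf x\iff \mathbf y_u=\mathbf x_u\ \wedge\ f_l(\mathbf y)\le f_l(\mathbf x),\qquad\qquad \mathbf y\,U\,\mathbf x\iff f_u(\mathbf y)\le f_u(\mathbf x).$$

The *induced set* is $I:=X\setminus L(X)$. The *optimistic bilevel multiobjective problem* is

$$\min f_u(\mathbf x)\quad\text{subject to}\quad \mathbf x\in I, \tag{1}$$

and its solution set is $S:=I\setminus U(I)$. The relation of Fliege and Vicente, as extended in [7, Eq. (9)], is

$$\mathbf y\,F\,\mathbf x\iff \mathbf y\,L\,\mathbf x\ \vee\ (\mathbf y\in I\ \wedge\ \mathbf y\,U\,\mathbf x). \tag{2}$$

In [7], a single-level problem is specified by a function $\tilde f$ on $X$ and a relation $\preceq$ on $\tilde f(X)$. We abbreviate $\tilde f(\mathbf y)\preceq\tilde f(\mathbf x)$ to $\mathbf y\,R\,\mathbf x$, so that the efficient set $E(X,\tilde f,\preceq)$ of [7] is $E(R)$. Every relation $R$ on $X$ arises in this way, since $\tilde f$ may be the identity. The three conditions of [7] require, for all $\mathbf x,\mathbf y,\mathbf z\in X$:

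- **(a)** (inclusivity) $\mathbf y\,F\,\mathbf x\implies\mathbf y\,R\,\mathbf x$;
- **(b)** (compatibility) $\mathbf y\,R\,\mathbf x\ \wedge\ \mathbf y\in I\implies\mathbf y\,F\,\mathbf x$;
- **(c)** (transitivity) $\mathbf z\,R\,\mathbf y\ \wedge\ \mathbf y\,R\,\mathbf x\implies\mathbf z\,R\,\mathbf x$.

The lower-level domination property, used in part 2 of the proof of [7, Theorem 4.1], reads $X=I\cup L(I)$. Since $L(I)\subset F(I)$, it implies the following condition, which concerns only problem (1):

- **(d)** (covering) $X=I\cup F(I)$.

## 3 Reduction by Dominated Sets

In this section, we prove the reduction theorem from the definitions and then comment on its hypotheses.

**Theorem 3.1** *If problem (1) satisfies (d) and the relation $R$ satisfies (a), (b), and (c), then $E(R)=E(F)=S$.*

*Proof* The definitions of $F$, $I$, and $S$ give

$$F(X)=(X\setminus I)\cup U(I)=X\setminus S. \tag{3}$$

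Both sets in this union lie in $F(I)$, the first by (d) and the second by (2), so $F(X)=F(I)$. By (a) and (b), $F(I)=R(I)$. Thus $X=I\cup R(I)$ by (d), and (c) gives $R(X)=R(I)\cup R(R(I))=R(I)$. Altogether,

$$R(X)=R(I)=F(I)=F(X),$$

and taking complements proves the theorem. $\square$

Identity (3) uses none of (a)–(d), so it also proves [7, Theorem 3.3].

The argument needs only two facts about $R$, namely $R(I)=F(I)$ and $R(X\setminus I)\subset R(I)$. Hence inclusivity may be restricted to $\mathbf y\in I$. The argument also covers the relaxation at the end of [7, Section 4], in which (c) is required only when $\mathbf z\in I$ and $\mathbf z\,L\,\mathbf y$. Together with (a), that requirement gives $R(L(I))\subset R(I)$, which is the second fact whenever the domination property holds.

The domination property, and with it (d), holds in the usual settings. It is immediate if $f_l$ is scalar and every lower-level problem attains its minimum. It also holds if every $X_l(\mathbf x_u)$ is compact and every $f_l(\mathbf x_u,\cdot)$ is continuous, by the following standard argument (cf. [10]). Given $\mathbf x\notin I$, minimize the sum of the components of $f_l$ over the nonempty compact set

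$$\{\mathbf y\in X:\ \mathbf y_u=\mathbf x_u,\ f_l(\mathbf y)\leqq f_l(\mathbf x)\}.$$

Any decision that $L$-dominates a minimizer $\mathbf y$ would belong to this set and have a smaller sum, so $\mathbf y\in I$. Since $\mathbf x\notin I$, we have $f_l(\mathbf y)\ne f_l(\mathbf x)$, and therefore $\mathbf y\,L\,\mathbf x$.

## 4 Role of the Covering Condition

We first show that (d) cannot be omitted. We then describe the efficient set without (d) and use the same calculation to prove that (d) is necessary.

Let $X_u=\{0\}$ and $X_l(0)=[0,\infty)$, identify the decision $(0,t)$ with $t$, and put

$$f_u(t)=-t,\qquad f_l(t)=(-t,\ te^{-t}). \tag{4}$$

The decision $0$ is the unique minimizer of $te^{-t}$, so $0\in I$. Every $t>0$ is $L$-dominated by all sufficiently large $s$, because $se^{-s}\to0$. Hence $I=S=E(F)=\{0\}$.

Now take $R=U$, so that $s\,R\,t$ means $s>t$. Condition (a) holds because $L\subset U$. Condition (b) holds because $0$ dominates nothing, and (c) is clear. However, $E(R)=\emptyset$. Thus Theorem 4.1 and Corollary 4.1 of [7] fail as printed, even with smooth objectives, a closed convex set $X$, and a unique efficient response.

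To describe what happens in general, let

$$Z:=X\setminus\bigl(I\cup F(I)\bigr).$$

Condition (d) says that $Z$ is empty. The next theorem has exactly the hypotheses printed in [7].

**Theorem 4.1** *If $R$ satisfies (a), (b), and (c), then $E(R)=S\setminus R(Z)$.*

*Proof* By (a) and (b), $F(I)=R(I)$. Hence (c) gives

$$R(X\setminus Z)=R(I)\cup R(R(I))=F(I). \tag{5}$$

Using (a) for the last inclusion, we obtain

$$R(X)=F(I)\cup R(Z)\subset F(X)\cup R(Z)\subset R(X).$$

Equality holds throughout, and the claim follows from (3) by taking complements. $\square$

Thus the three conditions always ensure that efficient decisions solve (1), but solutions dominated from $Z$ are lost. Apart from degenerate cases, no assumption on the problem weaker than (d) prevents this loss.

**Theorem 4.2** *Suppose that $S\ne\emptyset$ and that some relation satisfies (a), (b), and (c). Then $E(R)=S$ for every such relation $R$ if and only if (d) holds.*

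*Proof* Sufficiency is Theorem 3.1. For necessity, suppose that $Z\neq\emptyset$. Take a relation $R$ satisfying (a)–(c), and set

$$R':=R\cup\bigl(Z\times(X\setminus Z)\bigr).$$

Then $R'$ satisfies (a) because it contains $R$, and (b) because $Z\cap I=\emptyset$.

By (5), no pair in $R'$ leads from $X\setminus Z$ into $Z$. Let $\mathbf z\,R'\,\mathbf y$ and $\mathbf y\,R'\,\mathbf x$. If both pairs belong to $R$, then $\mathbf z\,R\,\mathbf x$. Otherwise, one of them leads from $Z$ to $X\setminus Z$, which forces $\mathbf z\in Z$ and $\mathbf x\notin Z$. In either case $\mathbf z\,R'\,\mathbf x$, so $R'$ satisfies (c).

Finally, $S\subset X\setminus Z\subset R'(Z)$. Since $S$ is nonempty, $E(R')\ne S$. $\square$

## 5 Special Cases

The reduction theorem is applied in [7] to the relation denoted there by $\preceq_{\mathrm{SC}}$, namely

$$\mathbf y\,C\,\mathbf x\iff\mathbf y\,L\,\mathbf x\ \vee\ \bigl(\mathbf y\,U\,\mathbf x\ \wedge\ \neg(\mathbf x\,L\,\mathbf y)\bigr).$$

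Transitivity of $C$ is verified there separately for two classes of problems:

1. $f_u(\mathbf x)=(f_a(\mathbf x_u),f_b(\mathbf x))$ and $f_l(\mathbf x)=(f_b(\mathbf x),f_c(\mathbf x))$;
2. $X_u$ is a singleton, $f_u=(f_a,f_b)$, and $f_l=f_b$.

To treat them together, consider the preorders

$$\mathbf y\,L_0\,\mathbf x\iff\mathbf y_u=\mathbf x_u\ \wedge\ f_l(\mathbf y)\leqq f_l(\mathbf x),\qquad\qquad \mathbf y\,U_0\,\mathbf x\iff f_u(\mathbf y)\leqq f_u(\mathbf x).$$

Call a pair in a preorder *strict* if the reversed pair is not in it. The strict pairs of $L_0$ and $U_0$ form $L$ and $U$, respectively. In the first class $L_0\subset U_0$, and in the second $U_0\subset L_0$.

**Proposition 5.1** *If $L_0\subset U_0$ and (d) holds, then $E(C)=S$. If $U_0\subset L_0$, then $E(C)=S$ whether or not (d) holds.*

*Proof* In either case, let $P$ be the larger of the two preorders. If $\mathbf y\,U\,\mathbf x$ and $\mathbf x\,L\,\mathbf y$, then both pairs belong to $P$ and one is strict in $P$, which is impossible. Hence $C=L\cup U$, and (a) and (b) follow from (2).

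Two consecutive pairs in $C$ both belong to $P$. If one is strict in $P$, so is their composite. Otherwise, both are strict in the smaller preorder, and so is their composite. This proves (c), and Theorem 3.1 gives the first assertion.

If $U_0\subset L_0$, then $C\subset L_0$. Since $Z\subset L(X)$, we get $C(Z)\subset L_0(L(X))\subset L(X)$. This set is disjoint from $S$, so Theorem 4.1 gives the second assertion. $\square$

Consequently, [7, Proposition 5.2] is correct as printed. In contrast, [7, Proposition 5.1] needs an additional hypothesis such as (d), because example (4) belongs to the first class, with $f_a$ omitted, and has $C=U$.

## 6 Conclusion

Under the covering condition, the reduction theorem of Ruuska, Miettinen, and Wiecek follows from the equalities $R(X)=R(I)=F(I)=F(X)$. The condition is implied by the domination property on which the original proof relies. It is also necessary for any problem that has a solution and admits an inclusive, compatible, and transitive relation. Without it, such a relation recovers exactly the solutions outside $R(Z)$.
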